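\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spl}{\operatorname{sp}}
\newcommand{\sg}{\operatorname{sg}}

\begin{document}

\title{Borel Satisfiability for Bernays-Sch\"onfinkel-Ramsey with Order and Linearly Constrained Functions is NEXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Bernays-Sch\"onfinkel-Ramsey (BSR) fragment over the reals by uninterpreted real- and integer-valued functions of any arity, applied to variables and ground terms. Function values may be combined in arbitrary linear constraints. Outside argument positions, real variables may occur in order constraints, strict ones included, in ground bounds, and in bounded difference constraints. Finite ground instantiation is incomplete for this fragment. We show that the existence of a Borel model is nevertheless decidable and NEXPTIME-complete, and so is the existence of an arbitrary model over the rationals. With continuous functions the problem is undecidable. With arbitrary functions over the reals, two clauses express the continuum hypothesis. If ZFC is consistent, the clause sets that have a Borel model are exactly those whose satisfiability over the reals ZFC proves.
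\end{abstract}


\section{Introduction}\label{sec:intro}

Satisfiability of function-free $\exists^*\forall^*$ sentences with equality, the Bernays-Sch\"onfinkel-Ramsey (BSR) fragment, is NEXPTIME-complete~\cite{Lewis}. Voigt and Weidenbach~\cite{VW} showed that this remains true when real variables may be compared with constants, and that slightly richer arithmetic is undecidable. Voigt~\cite{Voigt} obtained decidability for comparisons between variables and, in a second fragment, for difference constraints on bounded variables. In these results, uninterpreted functions into the reals are absent or are applied to ground terms only.

The array property fragment~\cite{BMS} and its relatives~\cite{GdM,HVW} do apply functions to universally quantified variables, but they forbid strict comparisons between such variables. As Voigt points out~\cite{Voigt}, strict comparisons can assert that a function is injective. This defeats the instantiation methods, and over the integers it leads to undecidability.

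We show that over the reals and the rationals the two features can be combined. Our fragment BSR(LF) contains both fragments of~\cite{Voigt}. It adds function symbols of any arity, applied to variables and ground terms, with arbitrary linear constraints on their values. For example, the clauses
\[
\begin{array}{r@{\;\;\to\;\;}l}
x<y & f(x)<f(y)\\
x<y \wedge y<z & f(y)-f(x) > 2\bigl(f(z)-f(y)\bigr) \;\vee\; f(z)-f(y) > 2\bigl(f(y)-f(x)\bigr)
\end{array}
\]
say that $f$ is strictly increasing and that of two adjacent increments one is more than twice the other. By the intermediate value theorem, no such $f$ is continuous on any interval. There is thus no piecewise linear model. But if $q_1,q_2,\ldots$ enumerates the rationals, then
\[ f(x) := \sum_{n\,:\;q_n<x} 4^{-n} \]
is a model. Now add the clauses $f(x)<g(x)$ and $x<y \to g(x)\le f(y)$. On rational arguments they are satisfied by $g(q_n):=f(q_n)+4^{-n}$, so every finite set of ground instances is satisfiable. On real arguments they ask for uncountably many disjoint open intervals, so there is no model. A decision procedure has to recognize both situations.

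Our main result is that the existence of a \emph{Borel} model over $\R$ is NEXPTIME-complete for BSR(LF), as is the existence of an arbitrary model over $\Q$ (Theorem~\ref{thm:main}). The proof shows that a series like the one above always suffices, and that its coefficients can be read off a finite table. We call this table a certificate (Section~\ref{sec:certificates}). Searching for a certificate is a problem of existential linear arithmetic (Section~\ref{sec:complexity}).

The remaining sections explain the choice of Borel models. For arbitrary models over $\R$, satisfiability of a fixed clause set can be independent of ZFC. Provable satisfiability, however, coincides with Borel satisfiability, provided ZFC is consistent (Section~\ref{sec:beyond}). For continuous functions the problem is undecidable (Section~\ref{sec:undecidable}). Section~\ref{sec:conclusion} discusses related work and what remains open. The longer proofs are in the appendix.


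\section{Basic Notions}

We use the hierarchic setting of~\cite{BGW} and the clause notation of~\cite{VW}. There is a \emph{base sort}, with variables $x,y,z$, and a \emph{free sort}. The \emph{free symbols} are constants of the free sort, predicate symbols, and function symbols with values in the base sort. Predicate and function symbols may have any arity and arguments of both sorts. Function symbols of arity zero are \emph{Skolem constants}. Some function symbols may be declared \emph{integral}. The symbol $\triangleleft$ ranges over $<,\le,=,\neq,\ge,>$.

\begin{definition}[BSR with Linearly Constrained Functions, BSR(LF)]\label{def:fragment}
\emph{Value terms} are built by addition and by multiplication with rationals from rational numbers and from terms $f(t_1,\ldots,t_k)$. Here each argument $t_i$ is a variable, a free-sort constant, or a ground value term. A variable on its own is not a value term. An \emph{atomic constraint} has one of the forms
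\begin{enumerate}[label=(\roman*)]
\item $x\triangleleft y$, or $x\triangleleft t$ for a ground value term $t$;
\item $x-y\triangleleft c$ with $c\in\Q$;
\item $t\triangleleft t'$ for value terms $t,t'$.
\end{enumerate}
A \emph{free atom} is an equation between free-sort terms or an atom $P(t_1,\ldots,t_k)$ with arguments as above. A \emph{clause} $\Lambda\,\|\,\Gamma\to\Delta$ consists of finitely many atomic constraints $\Lambda$ and free atoms $\Gamma,\Delta$. If $\Lambda$ contains a constraint of form (ii), it must also bound $x$ and $y$ from below and above by rational numbers.
\end{definition}

A clause stands for the universal closure of $\bigwedge\Lambda\wedge\bigwedge\Gamma\to\bigvee\Delta$, and $\Box$ denotes an empty $\Delta$. Constraints of forms (i) and (iii) are closed under negation, so the examples of Section~\ref{sec:intro} belong to the fragment. Clause sets are finite and numbers are written in binary.

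Let $\K$ be $\R$ or $\Q$. A \emph{model over $\K$} interprets the base sort as $\K$, with the usual arithmetic, and the free sort as a nonempty set. Integral symbols take integer values. A model over $\R$ is \emph{Borel} if, for all fixed free-sort arguments, its functions and predicates are Borel in the real arguments.

We write LIRA for the first-order language of $(\R,\Z,+,<,0,1)$. Satisfiability of existential LIRA formulas is in NP (see~\cite[Proposition~3.6]{BGLZ}), and a satisfiable one has a rational solution.


\section{Finite Certificates for Borel Models}\label{sec:certificates}

We begin with the idea. Once the real line has been cut into suitable intervals, the constraints see only the order of the variables. A model can therefore be restricted to a Cantor set and pulled back to $\R$ along an increasing map. On a Cantor set, Ramsey theory makes every question with finitely many answers depend only on the shape of the tree spanned by its arguments. Function values cannot be made uniform in this way, because a function may have to be injective. What can be made uniform are the signs of the linear expressions in the clauses and their relative orders of magnitude. For each order of magnitude we then find a uniform linear functional that reads off the leading coefficient at this order. A sum of these functionals, with geometrically spaced weights, is again a model.

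We order $\{0,1\}^\N$ lexicographically. Let $\spl(\xi,\eta)$ be the length of the longest common prefix of $\xi$ and $\eta$, so that $\spl(\xi,\xi)=\infty$. A \emph{perfect} set is a nonempty closed set without isolated points. A word $\sigma$ is a \emph{splitting node} of a set if both $\sigma0$ and $\sigma1$ are prefixes of its points. We fix a perfect set $\T\subseteq\{0,1\}^\N$ whose splitting nodes have pairwise different lengths. Finite subsets of a linear order are identified with their increasing enumerations.

\begin{definition}[Types and Copies]
The \emph{type} of a tuple $(\xi_1,\ldots,\xi_n)$ over $\T$ records which of the comparisons $\xi_i\le\xi_j$ and $\spl(\xi_i,\xi_j)\le\spl(\xi_k,\xi_l)$ hold. A \emph{copy} of a tuple is a tuple of the same type. A copy of an expression that mentions finitely many points of $\T$ is obtained by replacing the tuple of these points with a copy.
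\end{definition}

For $\xi_1<\dots<\xi_n$ the numbers $\spl(\xi_i,\xi_{i+1})$ are distinct, and $\spl(\xi_i,\xi_j)$ is the least of those between positions $i$ and $j$. The type is thus given by the order of these $n-1$ numbers. All $(n-1)!$ orders occur (Lemma~\ref{lem:trees}). Hence the types of $n$-tuples can be listed in time $2^{O(n\log n)}$.

\begin{definition}[Linear Systems]
A \emph{linear system} $\Sigma$ of \emph{width} $m\ge2$ has finitely many symbols $f$ of arity at most $m$, some of them integral. An \emph{entry} over a linear order $I$ is an expression $f(u)$, where $u\subseteq I$ and $|u|$ is the arity of $f$. For every type $\pi$ of $m$-element sets, $\Sigma$ specifies a Boolean combination $\Phi_\pi$ of conditions $\ell\triangleleft0$. Each $\ell$ is an affine form, with rational coefficients, in the entries over $\{1,\ldots,m\}$.

A \emph{solution} assigns real numbers to the entries over $\T$, integers to the integral ones, such that $\Phi_\pi$ holds on every $m$-element set of type $\pi$. It is \emph{Borel} if all maps $u\mapsto f(u)$ are Borel. If all $\Phi_\pi$ are the same formula, then $\Sigma$ is an \emph{order system}, and it makes sense to speak of solutions on any linear order.
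\end{definition}

\begin{lemma}\label{lem:reduction}
There is a nondeterministic exponential-time algorithm that takes a BSR(LF) clause set $N$ with at most $m$ variables per clause, $m\ge 2$, and outputs an order system of width $m$. The Skolem constants of $N$ are among its nullary symbols, and the following holds for $\K\in\{\R,\Q\}$.
\begin{enumerate}[label=(\roman*)]
\item $N$ has a model over $\K$ with given values of the Skolem constants if and only if some output has a $\K$-valued solution on $\K$ with these values.
\item $N$ has a Borel model with given values of the Skolem constants if and only if some output has a Borel solution on $\T$ with these values.
\end{enumerate}
If $m$ is fixed and $N$ has no difference constraints, the algorithm runs in polynomial time.
\end{lemma}

The proof, given in the appendix, cuts $\K$ at the ground terms and their relevant translates and identifies each resulting interval with $\K$.

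Fix a linear system $\Sigma$ of width $m$. Let $V$ be the $\Q$-vector space whose basis consists of the entries over $\T$ and a vector $\one$, which stands for the number $1$. Let $L$ consist of the forms occurring in $\Sigma$ and of all single entries over $\{1,\ldots,m\}$. An \emph{item} is either $\one$ or a pair of a form $\ell\in L$ and an $m$-element set $s\subseteq\T$. We write such a pair as $\ell(s)$ and also regard it as a vector in $V$. Every basis vector of $V$ is represented by an item.

A function or relation on items and basis vectors is \emph{regular} if it is unchanged when its tuple of arguments is replaced with a copy. A regular function is thus a finite table, indexed by forms, symbols and types.

One more notion is needed to express that the reals are Archimedean. For an $m$-element set $r$, let $h(r)$ be the greatest value of $\spl$ on two distinct points of $r$. Two $m$-element sets $s,s'$ are \emph{$r$-close} if $(r,s)$ and $(r,s')$ have the same type and $\spl(s_i,s_i')>h(r)$ for all $i$. For fixed $r$, this is an equivalence relation with finitely many classes.

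\begin{definition}[Certificates]\label{def:certificate}
A \emph{certificate} for $\Sigma$ consists of three regular objects.
\begin{itemize}
\item A \emph{sign} $\sg(b)\in\{-1,0,1\}$ for every item $b$, with $\sg(\one)=1$. Items with $\sg(b)\ne0$ are called \emph{nonzero}.
\item A total preorder $\preceq$ on the nonzero items, with strict part $\prec$ and equivalence $\sim$. The \emph{pivots} are $\one$ and the nonzero items that are not equivalent to $\one$.
\item A real number $\lambda(a,e)$ for every pivot $a$ and every basis vector $e$. We extend $\lambda(a,\cdot)$ linearly to $V$.
\end{itemize}
They must meet the following requirements.
\begin{enumerate}[label=(C\arabic*)]
\item On every $m$-element set $s$ of type $\pi$, the signs $\sg(\ell(s))$ make $\Phi_\pi$ true.
\item Let $a$ be a pivot and $b$ an item. If $\sg(b)=0$ or $b\prec a$, then $\lambda(a,b)=0$. If $b\sim a$, then $\lambda(a,b)$ has sign $\sg(b)$.
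\item We have $\lambda(\one,\one)=1$. If $a\neq\one$, then $\lambda(a,\cdot)$ vanishes on $\one$ and on the nullary entries. If $e$ is an integral entry, then $\lambda(a,e)$ is an integer, and it is $0$ when $a\prec\one$.
\item Let $a=\ell(r)$, $b=\ell'(s)$ and $b'=\ell'(s')$ be nonzero items such that $s,s'$ are $r$-close. If $b$ and $b'$ both lie between $\one$ and $a$ with respect to $\preceq$, endpoints included, then $b\sim b'$.
\end{enumerate}
The certificate \emph{assigns} the value $\lambda(\one,c)$ to a nullary symbol $c$.
\end{definition}

\begin{example}
Consider the first two clauses of Section~\ref{sec:intro}. We let all entries $f(\zeta)$ be positive and equivalent to $\one$, with $\lambda(\one,f(\zeta))=1$. The increments $f(\eta)-f(\xi)$, $\xi<\eta$, are positive and lie below $\one$. The larger $\spl(\xi,\eta)$ is, the lower they lie. If $a$ is an increment whose points split at the node $\sigma$, we put $\lambda(a,f(\zeta))=1$ for $\zeta\ge\sigma1000\ldots$ and $\lambda(a,f(\zeta))=0$ otherwise. This functional vanishes on every increment with a longer splitting node, as (C2) demands. Adjacent increments have different splitting nodes. A combination of the two takes its magnitude, sign and functional from the dominant summand, and so the second clause is satisfied.
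\end{example}

\begin{lemma}\label{lem:sound}
If $\Sigma$ has a certificate, then it has a Borel solution in which the nullary symbols have the assigned values.
\end{lemma}
\begin{proof}
By (C4), only finitely many $\sim$-classes lie between $\one$ and any nonzero item. The classes can therefore be numbered increasingly by an interval of $\Z$, with the class of $\one$ receiving the number $0$. Choose a pivot $a_n$ in class $n$, with $a_0=\one$.

By regularity, $|\lambda(a,b)|$ takes finitely many values on pivots $a$ and items $b$. Let $C$ be the greatest and $\delta$ the least nonzero one, and take an integer $D>1+2C/\delta$. Put $t_n:=D^n$ for $n\ge0$, and choose any $t_n\in[D^n,2D^n]$ for $n<0$. For $v\in V$ define
\begin{equation}\label{eq:series}
F(v):=\sum_n\lambda(a_n,v)\,t_n .
\end{equation}
Every basis vector is represented by an item, so by (C2) its coefficients vanish for all large $n$. They are also bounded. Hence the series converges absolutely and $F$ is linear. By (C3), $F(\one)=1$, the nullary symbols get their assigned values, and the integral entries get integers.

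If $\sg(b)=0$, then $F(b)=0$. Suppose that $b$ lies in class $n$. The terms of~\eqref{eq:series} above $n$ vanish. The term at $n$ has sign $\sg(b)$ and absolute value at least $\delta D^n$. The lower terms contribute at most $2CD^n/(D-1)<\delta D^n$. So $F(b)$ has sign $\sg(b)$, and $F$ is a solution by (C1).

Finally, $\lambda(a_n,f(u))$ depends only on the type of $u$ together with the finitely many fixed points of $a_n$. It is therefore a Borel function of $u$, and so is $F(f(u))$.
\end{proof}

The converse is the core of the paper.

\begin{lemma}\label{lem:complete}
If $\Sigma$ has a Borel solution, then it has a certificate that assigns to the nullary symbols their values in this solution.
\end{lemma}

We outline the argument here and give it in full in the appendix. Blass's partition theorem~\cite{Blass} yields a sequence of solutions $F_n$ along which the sign of every vector stabilizes, simultaneously for all its copies. The limits of the ratios $F_n(b)/|F_n(a)|$ define the preorder. A violation of (C4) would produce arbitrarily many doublings inside a fixed compact interval of positive reals.

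The limits also prescribe $\lambda(a,b)$ for $b\preceq a$. They do not prescribe $\lambda(a,e)$ for an entry $e$ of greater magnitude than $a$, and $b$ is typically a combination of such entries. Linear algebra provides some extension to all entries, but we need a regular one. It is supplied by the next lemma. There, an \emph{unknown} is a label together with a tuple over $\T$, and its label determines whether it ranges over $\R$ or over $\Z$.

\begin{lemma}\label{lem:regular}
Let $E$ be a set of linear equations, each in finitely many unknowns, with rational coefficients and real right-hand sides. Suppose that $E$ is closed under copies and finite up to copies. If every finite subset of $E$ is solvable, then $E$ has a solution in which all copies of an unknown have the same value.
\end{lemma}

The values of the unknowns need not be bounded, so Ramsey's theorem cannot be applied to them directly. The proof applies it to suitable multiples of them modulo $1$.


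\section{The Complexity of the Decision Problem}\label{sec:complexity}

Two further lemmas, proved in the appendix, deal with the rationals. The first identifies $\Q$ with the set of gaps of $\T$. The second uses the freedom in the weights $t_n$ of~\eqref{eq:series}.

\begin{lemma}\label{lem:gaps}
From an order system $\Sigma$ of width $m$ one can compute, in time $|\Sigma|^{O(1)}2^{O(m\log m)}$, a linear system $\widehat\Sigma$ of width $4m$ that has a Borel solution if and only if $\Sigma$ has a real-valued solution on $\Q$.
\end{lemma}

\begin{lemma}\label{lem:rational}
An order system with a real-valued solution on $\Q$ has a rational-valued solution on $\Q$.
\end{lemma}

\begin{theorem}\label{thm:main}
The following hold for finite BSR(LF) clause sets $N$.
\begin{enumerate}[label=(\alph*)]
\item It is NEXPTIME-complete to decide whether $N$ has a Borel model over $\R$. It is also NEXPTIME-complete to decide whether $N$ has a model over $\Q$.
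\item Both problems are NP-complete if difference constraints are excluded and the number of variables per clause is bounded by a constant.
\item One can compute an existential LIRA formula that defines the set of those values of the Skolem constants for which $N$ has a Borel model.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma$ be a linear system of width $m$. Introduce one variable for each position in the tables of $\sg$, $\preceq$ and $\lambda$. Each requirement of Definition~\ref{def:certificate}, including transitivity of $\preceq$, concerns at most three items and hence at most $3m$ points. For a fixed type of these points it is a Boolean combination of linear and integrality conditions on the variables. So we can write down, in time $|\Sigma|^{O(1)}2^{O(m\log m)}$, an existential LIRA formula $\Theta_\Sigma(\bar c)$ saying that some certificate assigns the values $\bar c$ to the nullary symbols. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it holds exactly if $\Sigma$ has a Borel solution with these values.

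The decision procedure has three steps.
\begin{enumerate}[label=(\Roman*)]
\item Produce an order system $\Sigma$ from $N$ by Lemma~\ref{lem:reduction}.
\item If a model over $\Q$ is sought, replace $\Sigma$ with $\widehat\Sigma$.
\item Construct $\Theta_\Sigma$ and verify nondeterministically that it is satisfiable.
\end{enumerate}
It is correct by Lemmas~\ref{lem:reduction}, \ref{lem:gaps} and~\ref{lem:rational}. It takes exponential time in general, and polynomial time under the assumptions of (b). For (c), take the disjunction of the formulas $\Theta_\Sigma$ over all outputs of Step (I) and quantify the auxiliary constants existentially.

Clause sets that use only the free sort give NEXPTIME-hardness~\cite{Lewis}, and propositional clause sets give NP-hardness.
\end{proof}

If no symbol is integral, the formula in (c) does not mention $\Z$. In this case Borel satisfiability stays decidable when products of ground terms are allowed, as they are in~\cite{VW}. We name the factors and products by Skolem constants, conjoin the polynomial equations between these constants to the formula, and apply Tarski's decision procedure.


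\section{Beyond Borel Models}\label{sec:beyond}

The semantics of~\cite{VW,Voigt} admits arbitrary interpretations over $\R$. Without non-ground function terms this makes no difference, since the models constructed there are Borel. For BSR(LF) the difference is a matter of set theory.

\begin{theorem}\label{thm:zfc}
\begin{enumerate}[label=(\alph*)]
\item There is a set of two BSR(LF) clauses that has a model over $\R$ if and only if the continuum hypothesis holds.
\item If ZFC is consistent, then so is ZFC together with the statement that every BSR(LF) clause set with a model over $\R$ has a Borel model.
\item Assume that ZFC is consistent. Then ZFC proves that a BSR(LF) clause set $N$ has a model over $\R$ if and only if $N$ has a Borel model. In particular, provable satisfiability is NEXPTIME-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $g$ be integral and take the clauses
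\[
\|\;\to P(x,y),\,P(y,x)
\qquad\text{and}\qquad
x\neq x',\ g(x,y)=g(x',y)\;\|\;P(x,y),\,P(x',y)\to\Box .
\]
They have a model exactly if some relation $P$ satisfies the first clause and has countable sections $P_y:=\{x\mid P(x,y)\}$. This is Sierpi\'nski's form of the continuum hypothesis~\cite{Sierpinski}. Indeed, a reflexive well-order of type $\omega_1$ is such a relation. Conversely, suppose that $2^{\aleph_0}>\aleph_1$ and let $A\subseteq\R$ have size $\aleph_1$. Some $x$ lies in no $P_y$ with $y\in A$. Then $A\subseteq P_x$, so $P_x$ is uncountable.

Part (b) holds after adding sufficiently many random reals (Lemma~\ref{lem:random} in the appendix).

For (c), note that Theorem~\ref{thm:main} is a theorem of ZFC, and that ZFC proves the correct outcome of the decision procedure on each input. So if $N$ has a Borel model, ZFC proves this. If $N$ has none, ZFC proves that it has none. Then the consistent theory in (b) proves that $N$ has no model over $\R$, and ZFC cannot prove the opposite.
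\end{proof}


\section{Undecidable Variants}\label{sec:undecidable}

Our models are free to leave gaps in the range of a function. Decidability is lost when such gaps can be excluded. To show this, we adapt the encoding of two-counter machines~\cite{Minsky} by quotient constraints on $(0,1]$ from~\cite{VW}.

\begin{theorem}
\begin{enumerate}[label=(\alph*)]
\item It is undecidable whether a BSR(LF) clause set has a Borel model in which all functions are continuous.
\item Borel satisfiability is undecidable if BSR(LF) is extended by constraints $x\triangleleft f(x)$.
\end{enumerate}
In both cases one unary function symbol and Horn clauses suffice.
\end{theorem}
\begin{proof}
A counter value $n$ is represented by any $x$ with $f(x)=2^{-n}$, and each instruction $i$ has a binary predicate $M_i$. We assert $f(0)=0$ and $f(1)=1$ and use the following clauses, with symmetric ones for the second counter.
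\[
\begin{array}{l@{\qquad}r@{\;\;\|\;\;}r@{\;\to\;}l}
\text{start} & f(x)=1,\ f(y)=1 & & M_0(x,y)\\
\text{increment} & 2f(x')=f(x) & M_i(x,y) & M_j(x',y)\\
\text{zero test} & f(x)=1 & M_i(x,y) & M_j(x,y)\\
\text{decrement} & f(x)<1,\ f(x')=2f(x) & M_i(x,y) & M_k(x',y)\\
\text{halt} & & M_{\text{halt}}(x,y) & \Box
\end{array}
\]
If the machine does not halt from zero counters, then the identity function and the countable set of reachable configurations form a model. If it halts, there is no model in which $f$ attains all values $2^{-n}$. In (a) the intermediate value theorem ensures that it attains them. In (b) we add the clause $x\neq f(x)\,\|\to\Box$.
\end{proof}

Density of the base sort matters for the same reason. Over $\Z$, a strictly increasing $f$ with $f(0)=0$ and $f(c)=c$ is the identity on $[0,c]$. The constraint $f(y)=f(x)+1$ then defines the successor relation on this range, and one can express that the counters of a machine stay below $c$. This accounts for the known undecidability of the array property fragment with strict comparisons (see~\cite{Voigt}).


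\section{Conclusion and Future Work}\label{sec:conclusion}

Over a dense base sort, uninterpreted functions with linearly constrained values can be added to BSR with order constraints at no cost in complexity. This holds for all models over $\Q$ and for Borel models over $\R$. The procedure replaces ground instantiation with a single existential arithmetic problem, whose solutions describe models through the series~\eqref{eq:series}.

The closest earlier result we know is the elimination of Ramsey quantifiers in linear arithmetic by Bergstr\"a\ss er, Ganardi, Lin and Zetzsche~\cite{BGLZ}. They decide whether there is an infinite sequence of vectors all of whose pairs satisfy an existential LIRA formula. In our terms this concerns unary functions on $(\N,<)$ and two variables, with a witness for each pair that is unrelated to the witnesses for other pairs. Their sequences have a constant, a vanishing and a growing part, as does~\eqref{eq:series}. Bukh and Matou\v sek~\cite{BM}, building on work of Rosenthal, use rapidly growing sequences to decide polynomial conditions on one sequence of reals. Ramsey's theorem yields uniform models when the unknowns take finitely many values~\cite{Voigt,KKOT}, and Lemma~\ref{lem:regular} carries this over to linear equations in unbounded unknowns. The description of an ordered vector space by lexicographically ordered functionals is classical~\cite{HW}. Theorem~\ref{thm:zfc}(b) follows Shelah's idea that sufficiently large configurations of reals give rise to perfect ones~\cite{Shelah}.

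Two questions remain open here. The first is whether Borel satisfiability is decidable when non-ground function terms of arbitrary arity may be multiplied with one another. Our construction adds up independent functionals and does not apply to products. The second is whether satisfiability in arbitrary models over $\R$ is decidable under the continuum hypothesis.


\newpage
\appendix
\section*{Appendix}

\subsection*{From Clause Sets to Order Systems (Section~\ref{sec:certificates})}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
\emph{Preparation.} Working from the inside out, replace each ground value term $t$ that is an argument of a free symbol or a bound on a variable by a fresh Skolem constant $b$, and add the clause $b\ne t\,\|\to\Box$. This is the basification step used in~\cite{VW}. Call the new symbols \emph{position constants}.

Assume that there is a free-sort constant. No other symbols have values in the free sort, so its domain can be restricted to the values of these constants. Guess which of them are equal, instantiate the free-sort variables, and evaluate the free-sort equations. Replace each atom $P(\bar t)$ with $f_P(\bar t)>0$, where $f_P$ is a fresh function symbol.

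\emph{Cut points.} The position constants are \emph{cut points}. If $N$ has difference constraints, we add further ones. Let $q$ be a common denominator of their right-hand sides. Let the integer $B$ exceed the absolute values of their accompanying bounds. For each position constant $b$, guess whether $-B\le b<B$ and, if so, the integer $j$ with $j/q\le b<(j+1)/q$. Add all multiples of $1/q$ in $[-B,B]$. For each $b$ in $[-B,B)$, also add its translates by multiples of $1/q$ that lie in $[-B,B)$. Within $[-B,B]$, the cut points now coincide with a set of period $1/q$.

All cut points are linear terms in the position constants. Guess their order, including equalities, and record all arithmetic guesses as linear conditions on the position constants.

\emph{Coordinates.} Take values in $\K$ for the constants that satisfy these conditions. The cut points divide the rest of $\K$ into open intervals. For each such interval $J$ choose an increasing bijection $\varphi_J:\K\to J$. Do this so that $\varphi_{J+c}=\varphi_J+c$ whenever $J$ and $J+c$ lie in $[-B,B]$ and $c$ is a multiple of $1/q$. Each element of $\K$ is a cut point or equals $\varphi_J(z)$ for a unique $J$ and a unique \emph{coordinate} $z$.

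An argument tuple of a symbol $f$ is thus uniquely described by the set $u$ of its coordinates and by a \emph{pattern} $p$. For each argument, the pattern names a free-sort element, a cut point, or an interval together with a position in $u$. We regard the value of $f$ on this tuple as the entry $f_p(u)$ of a new symbol, which is integral if $f$ is.

\emph{Instances.} Let $z_1<\dots<z_m$ be coordinates. In each clause, substitute the base-sort variables in all possible ways by cut points and terms $\varphi_J(z_i)$. The guesses determine the truth values of all constraints $x\triangleleft y$ and $x\triangleleft b$. They also determine the value of $x-y\triangleleft c$ when its accompanying bounds hold. Indeed, $x$ and $y+c$ either lie in one interval $J$, where their coordinates decide, or they are compared by their positions in the periodic set. Every other constraint becomes a linear condition on entries over $\{z_1,\ldots,z_m\}$.

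Let $\Phi$ be the conjunction of these instances and of the recorded guesses. It does not depend on the values of the constants or on the maps $\varphi_J$. We output the order system with formula $\Phi$, keeping only the Skolem constants and the symbols that occur in $\Phi$.

A model of $N$ determines the guesses and gives a solution on $\K$. Conversely, a $\K$-valued solution on $\K$ fixes the cut points and defines the functions, with value $0$ on unused patterns. The result is a model, since the coordinates of any assignment to the variables of a clause lie in an $m$-element set. This proves (i).

For $\K=\R$ both translations preserve Borel measurability. Moreover, $\T$ is order-homeomorphic to the middle-thirds Cantor set, and binary expansions give a strictly increasing Borel map from $(0,1)$ into $\T$. So each of $\R$ and $\T$ embeds into the other by a strictly increasing Borel map. Solutions of an order system pull back along such maps, which proves (ii).

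There are at most exponentially many cut points and hence exponentially many instances. Without difference constraints there are linearly many cut points, and for fixed $m$ there are then polynomially many instances.
\end{proof}

\subsection*{Partition Properties of $\T$ (Section~\ref{sec:certificates})}

We use the following theorem of Blass~\cite{Blass}. If the $n$-element subsets of a perfect set of reals are partitioned into finitely many Borel classes, then there is a perfect subset whose $n$-element subsets meet at most $(n-1)!$ classes. Part (iii) of the next lemma can also be derived from Milliken's theorem~\cite{Milliken}.

\begin{lemma}\label{lem:trees}
\begin{enumerate}[label=(\roman*)]
\item Let $Q\subseteq\T$ be perfect. There is a continuous type-preserving map $\T\to Q$, and all $(n-1)!$ possible types of $n$-element sets occur in $Q$.
\item Given finitely many Borel colorings of tuples over $\T$, each for a fixed length and with finitely many colors, there is a perfect $Q\subseteq\T$ on which the colors of a tuple depend only on its type.
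\item For every finite $w\subseteq\T$ and every $k$ there is a finite $W\subseteq\T$ with the following property. For each coloring of the subsets of $W$ with $k$ colors, $W$ contains a copy of $w$ in which subsets of equal type have equal color.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Go through the splitting nodes of $\T$ in order of length. Send each to a splitting node of $Q$ that is longer than all earlier images, such that a node extending $\sigma i$ goes to a node extending $\sigma' i$, where $\sigma'$ is the image of $\sigma$. This is possible because $Q$ is perfect, and it induces the required map. The same procedure embeds any finite binary tree with a prescribed order of its splits in which ancestors come first. Each order of the $n-1$ neighboring pairs describes such a tree, obtained by splitting at the first pair and continuing recursively on both sides.

(ii) A tuple is determined by its type and its set of points, so it suffices to treat colorings of $n$-element sets. Refine such a coloring by the type and apply Blass's theorem. By (i) all $(n-1)!$ types survive, so each has exactly one color. Repeat this for the other colorings inside the perfect set obtained.

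(iii) Let $W_n\subseteq\T$ contain exactly one point for each prefix of length $n$ that occurs in $\T$. Let $p_n:\T\to W_n$ be the map that preserves these prefixes. Suppose that each $W_n$ has a coloring $\chi_n$ without a suitable copy of $w$. For sets $s$ with $|s|\le|w|$ and points $\eta\ne\eta'$, give $(s,\eta,\eta')$ the color $\chi_n(p_n(s))$, where $n=\spl(\eta,\eta')$. These colorings are locally constant. Take $Q$ as in (ii).

By (i), $Q$ contains a copy $w'$ of $w$ and, to its right, points $\eta<\eta'$ that split from $w'$ before all splits within $w'$ and from each other after all of them. If $s,s'\subseteq w'$ have equal type, then so do $(s,\eta,\eta')$ and $(s',\eta,\eta')$. For $n=\spl(\eta,\eta')$, the set $p_n(w')$ is therefore a suitable copy of $w$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:chains}
Let $s,s'$ be $r$-close. There is a set $r^*$ such that for every $n$ there are sets $s^0,\ldots,s^n$ for which all triples $(r^*,s^j,s^{j+1})$ are copies of $(r,s,s')$.
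\end{lemma}
\begin{proof}
Call $(\tilde r,s^0,\ldots,s^n)$ an \emph{$n$-chain} if all $(\tilde r,s^j,s^{j+1})$ are copies of $(r,s,s')$. We first show that $n$-chains exist for all $n$, by the usual derivation of amalgamation from the Ramsey property~\cite{Nesetril}. The case $n=1$ is given. Suppose that an $n$-chain exists. Moving the points of a finite set slightly does not change its type, so the copies of $(r,s)$ that begin an $n$-chain form a relatively open set. By Lemma~\ref{lem:trees}(i), every perfect subset of $\T$ contains one of them. By Lemma~\ref{lem:trees}(ii), there is thus a perfect $Q$ in which every copy of $(r,s)$ begins an $n$-chain in $\T$. Take a copy $(\tilde r,\tilde s,\tilde s')$ of $(r,s,s')$ in $Q$. Then $(\tilde r,\tilde s')$ is a copy of $(r,s)$ and begins an $n$-chain. Inserting $\tilde s$ gives an $(n+1)$-chain.

It remains to make $\tilde r$ independent of $n$. The points of $\T$ that turn left at infinitely many splitting nodes and right at infinitely many are dense. Fix a copy $(r^*,s^*)$ of $(r,s)$ in which $r^*$ consists of such points.

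Consider any $n$-chain $(\tilde r,s^0,\ldots,s^n)$. By closeness, each of its points shares its prefix of length $h(\tilde r)+1$ with a point of $(\tilde r,s^0)$. These prefixes correspond bijectively to the prefixes of length $h(r^*)+1$ in $(r^*,s^*)$, with the same order and the same order of splits. Each of them belongs to at most one point of $\tilde r$.

Above the corresponding prefixes, copy the remaining splitting nodes of the chain in order of length, as in Lemma~\ref{lem:trees}(i). When a node lies on $\tilde r_i$, choose its image on $r_i^*$, at a splitting node where $r_i^*$ turns the same way. Finally extend to points of $\T$, sending $\tilde r_i$ to $r_i^*$. The result is a copy of the chain that begins with $r^*$.
\end{proof}

\subsection*{Extracting a Certificate (Section~\ref{sec:certificates})}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Choose representatives $E_1,\ldots,E_n$ of the equations up to copies, and let $w$ be the finite set of points they mention. Identifying each unknown with its copies turns them into a finite system $Ay=\beta$ with $y\in\R^p\times\Z^q$. We have to show that this system is solvable.

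Since $A$ is rational, $G:=A(\R^p\times\Z^q)$ is the sum of a rational subspace and a finitely generated group of rational vectors. So $G$ is a closed subgroup of $\R^n$. Suppose that $\beta\notin G$. Characters separate points from closed subgroups, so there is $\theta\in\R^n$ with $\theta\cdot G\subseteq\Z$ and $\theta\cdot\beta\notin\Z$. Write the combination $\sum_i\theta_iE_i$ of the original equations as
\begin{equation}\label{eq:combination}
\alpha_1z_1+\dots+\alpha_Jz_J=\theta\cdot\beta .
\end{equation}
Group the unknowns $z_j$ into classes of copies. The condition $\theta\cdot G\subseteq\Z$ says that the $\alpha_j$ sum to $0$ over each real class and to an integer over each integer class.

Choose $\varepsilon>0$ such that $J\varepsilon$ is less than the distance from $\theta\cdot\beta$ to $\Z$. Divide $\R/\Z$ into finitely many arcs of length at most $\varepsilon$. For a finite set $t\subseteq\T$, each $z_j$ has at most one copy whose set of points is $t$. Given values for the unknowns, color $t$ by listing, for each such copy $z$ and each $i\le J$, the arc that contains $\alpha_iz$. The number of colors is bounded independently of the values. Take $W$ from Lemma~\ref{lem:trees}(iii) for $w$ and this number.

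Only finitely many equations of $E$ have all their points in $W$. Take a solution of them, and a copy $w'\subseteq W$ of $w$ that is homogeneous for the resulting coloring. The corresponding copy of~\eqref{eq:combination} holds on $w'$. In it, replace all unknowns of each class by one of them. Modulo $1$, this changes the left-hand side by at most $J\varepsilon$. Afterwards each real class contributes $0$ and each integer class contributes an integer. So $\theta\cdot\beta$ is within $J\varepsilon$ of $\Z$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We regard a solution as a $\Q$-linear map $F:V\to\R$ with $F(\one)=1$. Let $F_0$ be the given Borel solution.

\emph{Signs.} Up to copies, $V$ has countably many vectors $v_1,v_2,\ldots$. Given $F_{n-1}$, color the copies of $v_n$ by their sign under $F_{n-1}$. By Lemma~\ref{lem:trees}(i) and (ii), there is a continuous type-preserving map $\T\to\T$ on whose range this color is constant. Let $F_n$ be the pullback of $F_{n-1}$ along this map. It is a Borel solution with the same nullary values, and signs made constant at earlier stages stay the same. Hence every $v\in V$ has a sign $\sg(v)$ such that
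\begin{equation}\label{eq:uniform}
\text{for all large $n$, every copy of $v$ has sign $\sg(v)$ under $F_n$.}
\end{equation}
On items, $\sg$ is regular. It satisfies (C1) because each $F_n$ is a solution.

\emph{The preorder.} Let $a$ be a nonzero item and $v\in V$. Apply~\eqref{eq:uniform} to $a$ and to the vectors $v-q\sg(a)\,a$ with $q\in\Q$. It follows that
\[ \rho(a,v):=\lim_{n\to\infty}F_n(v)/|F_n(a)| \]
exists in $[-\infty,\infty]$. The limit is the same for all copies of the pair $(a,v)$, and the convergence is uniform over these copies. The vectors $v$ with finite $\rho(a,v)$ form a subspace $V_a$, on which $\rho(a,\cdot)$ is $\Q$-linear.

For nonzero items put $b\preceq a$ if $b\in V_a$. This is a regular total preorder. If $\sg(b)=0$ or $b\prec a$, then $\rho(a,b)=0$. If $b\sim a$, then $\rho(a,b)$ is a nonzero real of sign $\sg(b)$.

\emph{Condition (C4).} Suppose that $a=\ell(r)$, $b=\ell'(s)$ and $b'=\ell'(s')$ violate it. By symmetry we may assume $b\prec b'$. By uniform convergence, there are $K\ge1$ and $n$ such that every copy of the triple satisfies
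\[
0<\frac{\min(1,|F_n(a)|)}{K}\;\le\;|F_n(b)|\;\le\;\frac{|F_n(b')|}{2}\;\le\;K\max(1,|F_n(a)|).
\]
Take $r^*$ from Lemma~\ref{lem:chains}. Along each of the chains given there, the numbers $|F_n(\ell'(s^j))|$ at least double at every step. They also stay in a compact interval of positive reals that depends only on $K$ and $F_n(\ell(r^*))$. This is impossible for a sufficiently long chain.

\emph{The functionals.} Introduce an unknown $\lambda(a,e)$ for every pivot $a$ and basis vector $e$. It ranges over $\Z$ if $a=\one$ and $e$ is integral, and over $\R$ otherwise. Let $E$ consist of the equations
\[
\begin{array}{ll}
\lambda(a,b)=\rho(a,b) & \text{for all items $b\in V_a$,}\\
\lambda(a,e)=0 & \text{if $a\prec\one$ and $e$ is $\one$, a nullary entry, or an integral entry,}
\end{array}
\]
where $\lambda(a,b)$ is expanded linearly. Every equation of $E$ is indexed by a pair $(a,b)$ or $(a,e)$. The points of $b$ count as points of the equation; formally, we add an unknown carrying these points with coefficient $0$. Then $E$ is closed under copies and finite up to copies. We show that its finite subsets are solvable. Different pivots have disjoint sets of unknowns, so we may fix $a$.

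If $a\succ\one$, extend $\rho(a,\cdot)$ from $V_a$ to a $\Q$-linear map $V\to\R$ in any way.

If $a\prec\one$, let $U$ be the span of $\one$, the nullary entries and the integral entries. For $v\in U$, all numbers $F_n(v)$ lie in one set of the form $c+\frac1q\Z$. If also $v\in V_a$, then $F_n(v)\to0$, because $F_n(a)\to0$. Hence $F_n(v)=0$ for large $n$, and $\rho(a,v)=0$. So $\rho(a,\cdot)$ has a $\Q$-linear extension that vanishes on $U$.

If $a=\one$, let $A\subseteq V$ be the group generated by the finitely many integral entries under consideration. On $A\cap V_\one$ the map $\rho(\one,\cdot)$ is a limit of integer-valued maps, so it is integer-valued. The quotient $A/(A\cap V_\one)$ is finitely generated and torsion-free. Thus $A=(A\cap V_\one)\oplus A'$ for some subgroup $A'$. The $\Q$-span of $A'$ meets $V_\one$ only in $0$. So $\rho(\one,\cdot)$ has a $\Q$-linear extension that vanishes on $A'$, and this extension is integer-valued on $A$.

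By Lemma~\ref{lem:regular}, $E$ has a regular solution $\lambda$. It satisfies (C2). Since $\one$ and the nullary entries $c$ are represented by items, $\lambda(\one,\one)=1$ and $\lambda(\one,c)=F_0(c)$. For the same reason, $\lambda(a,\one)=\lambda(a,c)=0$ when $a\succ\one$. Thus (C3) holds, except possibly for integrality at the pivots $a\succ\one$.

At these pivots $\lambda$ is given by finitely many table values. The other requirements on these values are homogeneous linear equations and strict inequalities with rational coefficients. They have a real solution, hence a rational one, and after scaling an integer one. Substituting it gives a certificate.
\end{proof}

\subsection*{Models over the Rationals (Section~\ref{sec:complexity})}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Each splitting node $\sigma$ of $\T$ marks a \emph{gap}, whose endpoints are the greatest point extending $\sigma0$ and the least point extending $\sigma1$. Ordered from left to right, the gaps form a countable dense order without endpoints, which we identify with $\Q$.

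A set $\xi_1<\eta_1<\dots<\xi_k<\eta_k$ \emph{names} the $k$ gaps at the longest common prefixes of the pairs $\xi_i,\eta_i$. These gaps are increasing. Every set of $k$ gaps is named by its $2k$ endpoints, which are distinct because $\T$ is perfect. A splitting node of $\T$ is determined by its length, so the joint type of two sets determines whether they name the same gaps.

For each symbol $f$ of arity $k$, the system $\widehat\Sigma$ has a symbol $\hat f$ of arity $2k$, which is integral if $f$ is. On a set of $4m$ points it requires that $\hat f(u)=\hat f(u')$ whenever the subsets $u,u'$ name the same gaps. It also requires that the formula of $\Sigma$ hold on every subset of $2m$ points, read as $m$ consecutive pairs. The solutions of $\widehat\Sigma$ thus correspond to the solutions of $\Sigma$ on the gaps. They are locally constant and hence Borel.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
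By Lemmas~\ref{lem:gaps} and~\ref{lem:complete}, $\widehat\Sigma$ has a certificate. For fixed $\sg$ and $\preceq$, the requirements on $\lambda$ are finitely many rational linear and integrality conditions. We may therefore assume that $\lambda$ is rational. Let $e_1,e_2,\ldots$ list the entries of $\widehat\Sigma$ over the countably many endpoints of gaps. It suffices to choose the weights $t_n$, $n<0$, in~\eqref{eq:series} so that all sums
\[ S_j(t):=\sum_{n<0}\lambda(a_n,e_j)\,t_n \]
are rational, because the remaining part of $F(e_j)$ is a finite sum of rationals.

Start with $t_n=\frac32D^n$, and suppose that $S_1(t),\ldots,S_{j-1}(t)$ are already rational. If the coefficient sequence of $S_j$ is a rational linear combination of the earlier ones, then $S_j(t)$ is rational too. Otherwise some finitely supported vector is annihilated by $S_1,\ldots,S_{j-1}$ but not by $S_j$. Add to $t$ a real multiple of this vector that makes $S_j(t)$ rational and changes each $t_n$ by at most $2^{-j-1}D^n$.

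The weights converge to values in $[D^n,2D^n]$. Each $S_j(t)$ is constant from step $j$ on, and by dominated convergence it keeps this value in the limit.
\end{proof}

\subsection*{Arbitrary Models over the Reals (Section~\ref{sec:beyond})}

The last step of the following proof is a fusion argument in the manner of Mycielski~\cite{Mycielski}.

\begin{lemma}\label{lem:random}
Let $\mathfrak c=2^{\aleph_0}$ and $\kappa=\beth_{\mathfrak c^+}$. After forcing with the measure algebra of $[0,1]^\kappa$, every BSR(LF) clause set with a model over $\R$ has a Borel model.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reduction} it suffices to consider an order system $\Sigma$. Suppose that an event of positive measure forces $\dot F$ to be a solution on $\R$, and condition the measure on this event. We show that $\Sigma$ has a Borel solution in the ground model. Then it has a certificate, which is still a certificate in the extension, and Lemma~\ref{lem:sound} applies there.

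\emph{A random solution.} Let $x_\alpha$, $\alpha<\kappa$, be the generic reals. Names for reals correspond to random variables in the ground model. For finite $w\subseteq\kappa$, let $Z_w$ be the random vector that lists the $x_\alpha$ with $\alpha\in w$ and the values of $\dot F$ on the entries $f(\{x_\alpha\mid\alpha\in u\})$ with $u\subseteq w$. We index its components by the positions of $\alpha$ and $u$ in $w$. Call such a vector \emph{good} if the $x_\alpha$ are distinct and the values form a solution of $\Sigma$ on this finite set of reals. Goodness is a Borel condition, it passes to subsets of $w$, and $Z_w$ is good almost surely.

There are only $\mathfrak c$ possible distributions of the vectors $Z_w$. Morley's argument~\cite{Morley} yields distributions $\mu_1,\mu_2,\ldots$ with the following property. For all $n$ and all $\gamma<\mathfrak c^+$, there is a subset of $\kappa$ of size at least $\beth_\gamma$ in which every $w$ with $1\le|w|\le n$ gives the distribution $\mu_{|w|}$. To pass from $n$ to $n+1$, apply the Erd\H os--Rado theorem $\beth_n(\nu)^+\to(\nu^+)^{n+1}_\nu$, with $\nu=\beth_{\gamma+1}$, to the set for $\gamma+\omega$. This gives a homogeneous distribution for each $\gamma$. Since $\mathfrak c^+$ is regular, one distribution occurs for unboundedly many $\gamma$, and we call it $\mu_{n+1}$.

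Every marginal of $\mu_n$ on $j$ of its indices is thus $\mu_j$. By Kolmogorov's extension theorem, there is a random array indexed by $\Q$ whose restriction to any nonempty finite $w\subseteq\Q$ has distribution $\mu_{|w|}$. From now on $Z_w$ denotes this restriction.

\emph{Fusion.} We construct nonempty finite sets $w_j\subseteq\Q$ and compact sets $C_j$ of good vectors, of diameter at most $2^{-j}$, such that $Z_{w_j}\in C_j$ has positive probability. Start with a singleton $w_0$ and any suitable $C_0$.

At step $j$, choose an element $a\in w_j$. Infinitely many rationals $a'$ have the same position as $a$ relative to $w_j\setminus\{a\}$. For each of them, the vector on $(w_j\setminus\{a\})\cup\{a'\}$ lies in $C_j$ with the same positive probability. So two of these events, say for $a'$ and $a''$, occur together with positive probability. Let $w_{j+1}$ arise from $w_j$ by \emph{splitting} $a$ into $a'$ and $a''$. By inner regularity there is a suitable $C_{j+1}$ whose two projections, omitting $a'$ or $a''$, lie in $C_j$. Choose the elements $a$ so that every element is eventually split.

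The splittings form a full binary tree. Take finitely many distinct branches of it. From some stage on, they pass through distinct elements of $w_j$. The corresponding projections of the $C_j$ then form a decreasing sequence of nonempty compact sets of good vectors, with diameters tending to $0$. Their intersection is a single good vector.

These limit vectors are compatible under restriction and depend continuously on the branches. They define a continuous injection from the space of branches into $\R$, together with a Borel solution of $\Sigma$ on its range. The range is a Cantor set, so $\T$ maps into it by a strictly increasing Borel map. Pulling back gives a Borel solution on $\T$.
\end{proof}

\end{document}
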